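\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Universal approximation by selection-mutation equations: application to optimal chemotherapy with epimutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a model of chemotherapy in which healthy and cancer cells are structured by their level of resistance, and epimutations are described by a Laplacian. For the tumor alone and without the Laplacian, optimal schedules are known to consist of a drug holiday followed by maximal doses. Simulations have suggested that such a structure survives epimutations. We prove that it is not a consequence of the equations. Fix the final time, any positive epimutation rate, and competition coefficients for which the healthy tissue acts on the tumor. Then every positive, causal and weakly continuous map from two-drug schedules to tumor size curves is a uniform limit of maps produced by the model, with smooth, positive and decreasing rates. The rates of both tissues, the initial data and the cytostatic sensitivities depend on the map and on the accuracy, and we give no bound on them. For the tumor alone, the same holds for the cytotoxic drug, up to an additive constant. Both statements are false without epimutations. In particular, the optimal schedules of the full model can be forced to lie arbitrarily close, in the weak sense, to any given schedule.
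\end{abstract}

\section{Introduction}

This work originates in the article of Olivier and Pouchol~\cite{OP}, which builds on that of Pouchol, Clairambault, Lorz and Tr\'elat~\cite{PCLT}. Both ask how a cytotoxic and a cytostatic drug should be given in order to make a tumor as small as possible at a prescribed time. The cells carry a continuous resistance phenotype, and they compete with each other and with a healthy tissue.

The answer proposed in~\cite{PCLT} is to wait, then strike. A long phase of low doses lets sensitive cells displace the resistant ones, and high doses are kept for the end. For a tumor alone whose cells never change phenotype, Olivier and Pouchol prove that this is exactly optimal, and their proof does not use the shape of the rates. They then add epimutations, in the form of a Laplacian, and solve the resulting problem numerically by continuation. They find the same two phases, and suggest that this structure belongs to the equations themselves.

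The rates of an actual tumor are poorly known, so it matters which conclusions follow from the form of the model and from its qualitative assumptions. These are that proliferation, death and drug sensitivity are positive and decrease with resistance.

We show that, once epimutations are present, these assumptions leave the response of the tumor undetermined. Choose any rule which assigns a positive size curve to each schedule, does not anticipate the future, and is continuous with respect to the cumulative doses. Provided the healthy tissue competes with the tumor, there are data satisfying all the assumptions for which the model follows this rule to any given accuracy, uniformly in time and over all measurable schedules (Theorem~\ref{th:full}). For the tumor alone, the same is true of the response to the cytotoxic drug, up to an additive constant (Theorem~\ref{th:one}). Neither statement holds without epimutations (Proposition~\ref{prop:zero}).

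Three consequences follow for the full model. Any schedule, with any number of treatment cycles, is close to the optimal ones for some data. The schedules from which the continuation of~\cite{OP} starts may be worse than the optimum by an arbitrary factor, and separated from it by an arbitrarily high barrier. Finally, approximate knowledge of the size curves for all schedules with a given bound on their variation gives no information on the outcome of another schedule.

The data are constructed for the purpose. The rates vary over many orders of magnitude, and the cytostatic sensitivities of the two tissues are small and close to each other. Our results therefore do not contradict the simulations of~\cite{OP}, which concern one set of rates.

The proof has two steps:
\begin{itemize}
\item first, we treat finitely many competing clones whose sensitivities decrease with time. Small fluctuations of the total population serve as a memory, and competitive exclusion computes maxima. This is enough to evaluate any piecewise affine function of the past doses;
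\item second, we show that diffusion in a fixed landscape can carry the clones along the phenotype axis, and so produce the required dependence on time.
\end{itemize}

\paragraph{Related work and novelty of the approach.}
Dosing in models with phenotypic changes has been studied through explicit solutions and numerical optimization, see for instance~\cite{Almeida,ChoLevy,GMF,Gunnarsson}. For models with two cell types, comparison arguments give general optimality results~\cite{VN}. We know of no earlier description of the responses that the model of~\cite{OP} can produce.

The closest result in control theory is the theorem of Fliess~\cite{Fliess} and Sussmann~\cite{Sussmann}, by which bilinear systems approximate all causal continuous input-output maps. It uses arbitrary matrices and outputs of either sign, so that the outputs form an algebra. Here the state is a positive density on an interval, the diffusion is prescribed, the output is the total mass, and each drug can only lower the growth rate, through a monotone coefficient. The algebraic argument is not available, and the nonlinearity has to be used: without competition, the tumor size would decrease with each dose. In spirit, our statements resemble Smale's theorem on competitive systems~\cite{Smale} and the indeterminacy theorem of Boldrin and Montrucchio for optimal growth~\cite{BM}.

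Several tools are borrowed. The description of selection by a constraint on a maximum comes from the Hamilton--Jacobi approach to adaptive dynamics~\cite{DJMP}. Approximation by maxima of affine functions and by sums of exponentials is familiar from neural networks~\cite{CGP}. We also use the linear chain trick~\cite{MacDonald}, the approximation of a weighted graph by a differential operator as in~\cite{CdV}, and the effective potential created by fast oscillations~\cite{BLP}. The versions we need are proved below. The main new ingredient is the construction of Section~\ref{sec:simple}, which respects the signs and the monotonicity of the rates.

\paragraph{Outline of the paper.}
Section~\ref{sec:model} presents the model, the earlier results and our theorems. Section~\ref{sec:simple} treats the system of clones. In Section~\ref{sec:proc}, we pass from this system to the partial differential equations and prove the theorems. Section~\ref{sec:cons} draws the consequences for optimal control. Open questions are listed in Section~\ref{sec:persp}, and Section~\ref{sec:concl} concludes.

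\section{Model and Optimal Control Problem}\label{sec:model}

\subsection{The Model}

The densities $n_H(t,x)$ and $n_C(t,x)$ of healthy and cancer cells with resistance $x\in[0,1]$ solve
\begin{equation}\label{eq:full}
\partial_t n_i=\Big[\frac{r_i(x)}{1+\alpha_iu_2(t)}-d_i(x)I_i(t)-\mu_i(x)u_1(t)\Big]n_i+\beta_i\Delta n_i,\qquad i=H,C,
\end{equation}
with Neumann boundary conditions when $\beta_i>0$. Here
\[
\rho_i=\int_0^1n_i\,dx,\qquad I_H=a_{HH}\rho_H+a_{HC}\rho_C,\qquad I_C=a_{CC}\rho_C+a_{CH}\rho_H .
\]
The cytotoxic dose $u_1$ and the cytostatic dose $u_2$ form a \emph{schedule}, that is, an element of
\[
\U=\big\{u=(u_1,u_2)\in L^\infty(0,T)^2:\ 0\leq u_1\leq u_1^{max},\ 0\leq u_2\leq u_2^{max}\big\}.
\]
The positive numbers $T$, $u_1^{max}$, $u_2^{max}$ are fixed throughout. We write $\rho_C(t;u)$ when the schedule has to be specified.

Problem $(\mathbf{OCP_1})$ of~\cite{OP} is to minimize $\rho_C(T;u)$ under the state constraints
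\begin{equation}\label{eq:constraints}
\frac{\rho_H(t)}{\rho_H(t)+\rho_C(t)}\geq\theta_{HC},\qquad \rho_H(t)\geq\theta_H\rho_H(0),\qquad 0\leq t\leq T,
\end{equation}
where $\theta_{HC},\theta_H\in(0,1)$. The same article considers the more general costs
\begin{equation}\label{eq:cost}
\lambda_0\int_0^T\rho_C(t;u)\,dt+(1-\lambda_0)\rho_C(T;u),\qquad 0\leq\lambda_0\leq1.
\end{equation}
We shall also study the tumor alone, without state constraints:
\begin{equation}\label{eq:one}
\partial_t n_C=\Big[\frac{r_C(x)}{1+\alpha_Cu_2(t)}-d_C(x)\rho_C(t)-\mu_C(x)u_1(t)\Big]n_C+\beta_C\Delta n_C .
\end{equation}

By the \emph{data} we mean the rates $r_i,d_i,\mu_i$, the initial densities $n_i^0$ and the sensitivities $\alpha_i$. We call the data \emph{monotone} if
\begin{itemize}
\item all the rates are smooth and positive, with negative derivative on $[0,1]$;
\item the initial densities are smooth and positive;
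\item $0<\alpha_H<\alpha_C$, or simply $\alpha_C>0$ in the case of~\eqref{eq:one}.
\end{itemize}
These conditions contain the sign and monotonicity assumptions made on the data in~\cite{OP,PCLT}.

We record a standard stability estimate. Let $n$ and $\tilde n$ be nonnegative solutions of linear equations $\partial_tn=\beta\Delta n+Fn$, with bounded potentials $F,\tilde F\leq C_0$ and the same Neumann or Dirichlet conditions. Duhamel's formula gives
\begin{equation}\label{eq:stab}
\|n(t)-\tilde n(t)\|_{L^1}\leq e^{C_0t}\Big(\|n(0)-\tilde n(0)\|_{L^1}+\|\tilde n(0)\|_{L^1}\int_0^t\|F-\tilde F\|_{L^\infty}\Big).
\end{equation}
By Gronwall's lemma, the total populations in~\eqref{eq:full} and~\eqref{eq:one} therefore depend continuously on the data for the uniform norm, uniformly in $(t,u)$. They are also Lipschitz functions of $u\in L^1$.

\subsection{Previous Results}

Assume that $\beta_H=\beta_C=0$. In~\cite{PCLT}, problem $(\mathbf{OCP_1})$ is analyzed for large $T$, under additional hypotheses, among schedules which are constant except during a short final phase. For equation~\eqref{eq:one}, the minimization of $\rho_C(T)$ over all of $\U$ is called $(\mathbf{OCP_0})$ in~\cite{OP}. Theorem~1 of that article states that its solutions have the form
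\begin{equation}\label{eq:oneswitch}
u_1=u_1^{max}\ind_{[t_1,T]},\qquad u_2=u_2^{max}\ind_{[t_2,T]}.
\end{equation}
For positive epimutation rates, the results of~\cite{OP} are numerical. They are obtained by a continuation which starts from~\eqref{eq:oneswitch}.

\subsection{Main Results}

Let $U(t)=(U_1(t),U_2(t))=\int_0^tu$ be the cumulative doses, and set
\[
\dist(u,\tilde u)=\max_{0\leq t\leq T}|U(t)-\tilde U(t)|.
\]
This distance induces the weak-$*$ topology on $\U$, which is compact. A \emph{target} is a continuous function $\Phi:[0,T]\times\U\to(0,\infty)$ such that $\Phi(t,u)$ depends only on $t$ and on the restriction of $u$ to $[0,t]$. Every positive continuous function $\mathcal J$ on $\U$ is the final value of a target, for instance of
\begin{equation}\label{eq:terminal}
\Phi(t,u)=1-\frac tT+\frac tT\,\mathcal J(u\ind_{[0,t]}).
\end{equation}

\begin{theorem}\label{th:full}
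Let $\beta_C>0$, $\beta_H\geq0$, $0\leq a_{HC}<a_{HH}$, $0<a_{CH}<a_{CC}$ and $\theta_H,\theta_{HC}\in(0,1)$. For every target $\Phi$ and every $\eta>0$, there exist monotone data such that the solution of~\eqref{eq:full} satisfies
\[
|\rho_C(t;u)-\Phi(t,u)|<\eta\qquad\text{for all }t\in[0,T]\text{ and }u\in\U,
\]
and such that the constraints~\eqref{eq:constraints} hold for every $u\in\U$.
\end{theorem}

\begin{theorem}\label{th:one}
Let $\beta_C>0$. For every target $\Phi$ which does not depend on $u_2$ and every $\eta>0$, there exist monotone data and a constant $K>0$ such that the solution of~\eqref{eq:one} satisfies
\[
|\rho_C(t;u)-K-\Phi(t,u)|<\eta\qquad\text{for all }t\in[0,T]\text{ and }u\in\U.
\]
\end{theorem}

Epimutations are necessary for both results.

\begin{proposition}\label{prop:zero}
Let $\beta_H=\beta_C=0$. There is a target $\Phi$ such that, for~\eqref{eq:full} as well as for~\eqref{eq:one}, for all nonnegative continuous data and all $K\in\R$,
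\[
\sup_{u\in\U}|\rho_C(T;u)-K-\Phi(T,u)|\geq1.
\]
\end{proposition}

\begin{proof}
Divide $[0,T]$ into eight equal intervals. Let $(\xi,\xi')\in[-1,1]^4\times[-1,1]^4$ be the successive means of $2u_1/u_1^{max}-1$ on them, and define $\Phi$ by~\eqref{eq:terminal} with $\mathcal J(u)=1+|\xi-\xi'|$.

Consider the schedules for which $u_2=0$ and $u_1$ is constant on each interval. In the absence of diffusion, the densities at time $T/2$ are determined by the three integrals of $u_1$, $\rho_H$ and $\rho_C$ over $[0,T/2]$ (with $\rho_H=0$ for~\eqref{eq:one}). These are continuous functions of $\xi$. By the Borsuk--Ulam theorem, they take the same values at two opposite points $\pm\xi$ of the unit sphere of $\R^4$. The schedules $(\xi,\xi)$ and $(-\xi,\xi)$ then give the same $\rho_C(T)$, whereas $\mathcal J$ takes the values $1$ and $3$.
\end{proof}

\begin{remark}
The proofs leave a uniform margin in all the inequalities. By~\eqref{eq:stab}, the conclusions of both theorems thus hold in a neighborhood of the data we construct.
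\end{remark}

\begin{remark}
Dividing all the rates and both $\beta_i$ by a number $N$ slows time down by the factor $N$. Large rates can therefore be exchanged for weak epimutations and a long horizon. Ratios such as $d_C(0)/d_C(1)$ are not affected, and they are very large in our construction.
\end{remark}

\section{Universality of a Simplified Model}\label{sec:simple}

\subsection{Simplified Model with Finitely Many Clones}

We consider $J$ clones with time-dependent rates:
\begin{equation}\label{eq:clones}
y_j'=\big[\gamma_j(t)-d_j(t)\rho-\mu_j(t)u_1-\nu_j(t)u_2\big]y_j,\qquad \rho=\sum_{j=1}^Jy_j,\qquad y_j(0)>0.
\end{equation}
The $\gamma_j$ are smooth, and $d_j,\mu_j,\nu_j$ are positive step functions. We say that the system is \emph{ordered} if the functions $d_j$ and $\mu_j$ are nonincreasing and
\[
d_j(T)\geq d_{j+1}(0),\qquad \mu_j(T)\geq\mu_{j+1}(0),\qquad 1\leq j<J.
\]
One should think of clones which occupy successive parts of the phenotype axis, each of them moving towards higher resistance.

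\begin{proposition}\label{prop:clones}
For every target $\Phi$ and every $\eta>0$, there is an ordered system~\eqref{eq:clones} such that $|\rho(t;u)-\Phi(t,u)|<\eta$ on $[0,T]\times\U$.
\end{proposition}

To explain the difficulty, let $S(t)=\int_0^t\rho$. Since $d_j$ is positive and nonincreasing, $\int_0^td_j\rho$ is a combination of values of $S$ with \emph{nonnegative} coefficients. The logarithm of a clone can thus subtract past values of $S$ and $U$, but cannot add them. Our first task is to build a function $S$, with slope close to $\Phi$, which can be computed from its own past under this restriction.

\subsection{A Network which Reads its Own Past}

A \emph{network} is a function
\[
S(t,u)=g_0(t)+\sum_{i\in\mathcal I}\big(g_i(t)+X_i(u)\big)_+,
\]
where $\mathcal I$ is a finite set of \emph{units}, $g_0$ and the $g_i$ are smooth, $g_0(0)=0$, and the $X_i$ are continuous on $\U$. A set $P\subset\mathcal I$ is \emph{active} at $(t,u)$ if $g_i(t)+X_i(u)$ is nonnegative for $i\in P$ and nonpositive for $i\notin P$. We write $g_P=g_0+\sum_{i\in P}g_i$.

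Given a network, let $\mathcal C_t$ be the convex cone of functions on $\U$ generated by the constants of both signs and by
\[
-U_1(\tau),\qquad -U_2(\tau),\qquad -S(\tau,\cdot),\qquad 0\leq\tau\leq t.
\]
Only finite combinations are allowed.

\begin{lemma}\label{lem:network}
Let $\Phi$ be a target and $0<\eta<\frac14\min\Phi$. There is a continuous function $\Psi$ on $[0,T]\times\U$, smooth in $t$ with $\partial_t\Psi$ bounded, such that $|\Psi-\Phi|<\eta$ and $\Psi(0,\cdot)=\Phi(0,\cdot)$, and there are a network $S$ and times $s_i\in[0,T)$ such that:
\begin{itemize}
\item[(a)] $g_i(t)+X_i(u)<0$ for all $t\leq s_i$ and $u\in\U$;
\item[(b)] $X_i\in\mathcal C_{s_i}$;
\item[(c)] $|g_P'(t)-\Psi(t,u)|<\eta$ whenever $P$ is active at $(t,u)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: discretization of the target.}
Let $t_k=kT/N$, where $N\geq4$ is so large that $|\Phi(t,u)-\Phi(t',u)|<\eta/2$ for $|t-t'|\leq4T/N$. Let $\mathcal L_k$ be the smallest vector space of functions on $\U$ which is stable under $X\mapsto X_+$ and contains the constants and all $U_1(\tau),U_2(\tau)$ with $\tau\leq t_k$. It separates the restrictions of schedules to $[0,t_k]$. By the lattice form of the Stone--Weierstrass theorem, there is $\phi_k\in\mathcal L_k$ with $|\phi_k-\Phi(t_k,\cdot)|<\eta/2$. For $\phi_0$ we take the constant $\Phi(0,\cdot)$.

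Let $(\omega_k)_{0\leq k\leq N-3}$ be a smooth partition of unity on $[0,T]$, with $\omega_0$ supported in $[0,t_4)$ and $\omega_k$ supported in $(t_{k+2},t_{k+4})$ for $k\geq1$. The function $\Psi(t,u)=\sum_k\omega_k(t)\phi_k(u)$ has the stated properties.

\medskip\noindent
\textit{Step 2: main units.}
Set $\delta=\eta/3$, choose an integer $L$ such that $\phi_k\leq L\delta$ for all $k$, and let $g_0(t)=\phi_0\int_0^t\omega_0$. For $1\leq k\leq N-3$ and $1\leq l\leq L$, define a unit by
\[
g_{k,l}(t)=\delta\int_0^t\omega_k+\frac{\delta}{NL}(t-t_{k+1}),\qquad X_{k,l}=-3T\,(l\delta-\phi_k)_+\in\mathcal L_k .
\]
Let $S_0$ be the network formed by $g_0$ and these units. We have $g_{k,l}+X_{k,l}<0$ for $t<t_{k+1}$. Consequently,
\begin{equation}\label{eq:lag}
S_0(t,\cdot)\in\mathcal L_k\quad\text{for }t<t_{k+2},
\end{equation}
and in particular $S_0(t,\cdot)$ is constant for $t<t_2$.

If $\omega_k(t)>0$, then $0<g_{k,l}(t)\leq2T\delta$. Hence $g_{k,l}+X_{k,l}$ is positive when $l\delta\leq\phi_k$, and negative when $(l-1)\delta\geq\phi_k$. The number $N_k$ of units $(k,l)$ in an active set therefore satisfies $|\delta N_k-\phi_k|<\delta$ at such a time. It follows that the slopes of the active sets of $S_0$ differ from $\Psi$ by less than $2\delta$.

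\medskip\noindent
\textit{Step 3: programs.}
Let $\mathcal G_k$ be the convex cone generated by the constants and by $-U_1(\tau),-U_2(\tau)$ for $\tau\leq t_k$. We call a finite sequence $Y_1,\dots,Y_q$ a \emph{$k$-program} if
\[
Y_m\in\mathcal G_k-\sum_{m'<m}\R_+\,(Y_{m'})_+\qquad\text{for every }m.
\]
Its \emph{outputs} are the elements of $\mathcal G_k-\sum_{m\leq q}\R_+(Y_m)_+$.

Programs can be concatenated, and an output can be appended to its program. The outputs of all $k$-programs thus form a convex cone of bounded functions, which contains $\mathcal G_k$ and is stable under $X\mapsto-X_+$. Since $-X=C-(X+C)_+$ for a large constant $C$, this cone is a vector space. It therefore contains $\mathcal L_k$. By concatenation, every finite subset of $\mathcal L_k$ consists of outputs of a single $k$-program.

We now choose programs and times \emph{backwards}, for $k=N-3,\dots,1$. Suppose that the times $\tau_{k+1,m}\in(t_{k+1},t_{k+2})$, $1\leq m\leq q_{k+1}$, have been chosen; there are none when $k=N-3$. By~\eqref{eq:lag}, the finite set
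\[
\mathcal F_k=\{X_{k,l}:1\leq l\leq L\}\cup\{S_0(\tau_{k+1,m},\cdot):1\leq m\leq q_{k+1}\}
\]
lies in $\mathcal L_k$. Choose a $k$-program $Y_{k,1},\dots,Y_{k,q_k}$ whose outputs include $\mathcal F_k$, and times
\[
t_k=\tau_{k,0}<\tau_{k,1}<\dots<\tau_{k,q_k}<\tau_{k,q_k+1}=t_{k+1}.
\]

\medskip\noindent
\textit{Step 4: auxiliary units.}
For $1\leq m\leq q_k$, let $\zeta_{k,m}$ be a smooth function which vanishes at $\tau_{k,m}$ and is less than $-\max|Y_{k,m}|$ outside $(\tau_{k,m-1},\tau_{k,m+1})$. Choose $\varepsilon>0$ with $\varepsilon\sum_{k,m}\|\zeta_{k,m}'\|_\infty\leq\delta$, and set
\[
S=S_0+\sum_{k,m}\big(\varepsilon\zeta_{k,m}+\varepsilon Y_{k,m}\big)_+ .
\]
We attach the time $s_i=\tau_{k,m-1}$ to the auxiliary unit $(k,m)$, and the time $s_i=\tau_{k,q_k}$ to the main units $(k,l)$. Property~(a) is clear, and (c) follows from Step~2 and the choice of $\varepsilon$.

At the time $\tau_{k,m}$, with $1\leq m\leq q_k$, all the other auxiliary units vanish, so that
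\begin{equation}\label{eq:read}
-(Y_{k,m})_+=\varepsilon^{-1}\big(S_0(\tau_{k,m},\cdot)-S(\tau_{k,m},\cdot)\big).
\end{equation}
We prove by \emph{forward} induction on $k$ that $\mathcal F_k\subset\mathcal C_{\tau_{k,q_k}}$. The function $S_0(\tau_{k,m},\cdot)$ is constant if $k=1$, and belongs to $\mathcal F_{k-1}$ otherwise. In both cases it lies in $\mathcal C_{t_k}$. By~\eqref{eq:read}, $-(Y_{k,m})_+\in\mathcal C_{\tau_{k,m}}$. The definition of a program now gives $Y_{k,m}\in\mathcal C_{\tau_{k,m-1}}$ and $\mathcal F_k\subset\mathcal C_{\tau_{k,q_k}}$. This completes the induction and proves~(b).
\end{proof}

\subsection{Evaluation of the Network by Competition}

\begin{proof}[Proof of Proposition~\ref{prop:clones}]
It suffices to obtain the accuracy $3\eta$ when $\eta<\frac14\min(1,\min\Phi)$. Take $\Psi$ and $S$ from Lemma~\ref{lem:network}, and set $R=\max\Phi+1$ and $\phi_0=\Phi(0,\cdot)$.

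\medskip\noindent
\textit{Step 1: scores.}
Note that $S(0,\cdot)=0$. By~(b), after moving a constant from $X_i$ to $g_i$, we can write
\[
X_i(u)=-\int_0^{s_i}\big(e_i\,\partial_tS+b_i\cdot u\big)\,dt .
\]
Here $e_i$ and the two components of $b_i$ are nonnegative nonincreasing step functions, independent of $u$, which vanish on $[s_i,T]$. By~(a) and compactness, $g_i+X_i<0$ on $[0,s_i']\times\U$ for some $s_i'>s_i$. We subtract from $g_i$ a nonnegative smooth function supported in $[0,s_i']$, so as to have $g_i\leq-1$ on $[0,s_i]$. This changes neither $S$, nor the active sets, nor their slopes.

For $u\in\U$ and a measurable $\sigma:[0,T]\to[0,R]$, define
\[
z_0(t)=g_0(t)-\int_0^t\sigma,\qquad z_i(t)=g_i(t)-\int_0^t(e_i\sigma+b_i\cdot u),
\]
\[
z_P=z_0+\sum_{i\in P}z_i,\qquad Z=\max_{P\subset\mathcal I}z_P=z_0+\sum_{i\in\mathcal I}(z_i)_+ .
\]
We claim that there is $\kappa>0$ with the following property, for all $\sigma$, $u$, $t$ and $P$. If $|Z|\leq\kappa$ on $[0,t]$ and $z_P(t)\geq-\kappa$, then
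\begin{equation}\label{eq:claim}
t>s_i\ \text{ for all }i\in P,\qquad\text{and}\qquad |g_P'(t)-\Psi(t,u)|<\eta .
\end{equation}

We first prove this with $\kappa=0$. Since $z_i\leq-1$ on $[0,s_i]$, the identity $Z=0$ means that $\Sigma=\int_0^\cdot\sigma$ satisfies
\[
\Sigma(\tau)=g_0(\tau)+\sum_{i:\,s_i<\tau}\Big(g_i(\tau)-\int_0^{s_i}(e_i\Sigma'+b_i\cdot u)\Big)_+,\qquad 0\leq\tau\leq t.
\]
The function $S(\cdot,u)$ satisfies the same equation. If two solutions agree on $[0,s]$, they agree up to the first $s_i>s$, or up to $t$ if that comes earlier or there is no such $s_i$. Starting from $s=0$, we find $\Sigma=S(\cdot,u)$ on $[0,t]$ after finitely many steps. Hence $z_i(t)=g_i(t)+X_i(u)$ if $s_i<t$, and both sides are negative otherwise. The inequality $z_P(t)\geq0=Z(t)$ now shows that $P$ is active, and~\eqref{eq:claim} follows from (a) and~(c).

If no positive $\kappa$ were suitable, there would be counterexamples $(\sigma^n,u^n,t^n,P)$ with $\kappa\to0$. Along a subsequence, $t^n$ converges and $(\sigma^n,u^n)$ converges weakly-$*$, so the scores converge uniformly. The limit satisfies the hypotheses with $\kappa=0$, and hence~\eqref{eq:claim}. These inequalities are strict, so they hold for large $n$, a contradiction.

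\medskip\noindent
\textit{Step 2: one clone for each set of units.}
List the subsets of $\mathcal I$ as $P_1,\dots,P_J$. For a large $\lambda$, let $D_j=\lambda^{J+1-j}$ and
\[
\gamma_j=D_jg_{P_j}',\qquad d_j=D_j\Big(1+\sum_{i\in P_j}e_i\Big),\qquad (\mu_j,\nu_j)=D_j\Big(\lambda^{-1/2}(1,1)+\sum_{i\in P_j}b_i\Big).
\]
Since $d_j(T)\geq\lambda D_{j+1}$ and $\mu_j(T)\geq\lambda^{1/2}D_{j+1}$, the system is ordered for large $\lambda$. We take $y_j(0)=\phi_0\exp(D_jg_{P_j}(0))$. With the scores computed for $\sigma=\rho$, we then have
\begin{equation}\label{eq:yj}
y_j=\phi_0\exp\Big(D_j\big[z_{P_j}-\lambda^{-1/2}(U_1+U_2)\big]\Big).
\end{equation}
As $g_\emptyset(0)=0$ and $g_P(0)\leq-1$ for $P\neq\emptyset$, the initial size $\rho(0)$ tends to $\phi_0=\Psi(0,\cdot)$ when $\lambda\to\infty$.

\medskip\noindent
\textit{Step 3: the total population follows $\Psi$.}
All the constants below are independent of $u$ and $\lambda$. Suppose that $|\rho-\Psi|$ reaches $2\eta$, and let $t^*>0$ be the first such time. On $[0,t^*]$ we have $\eta\leq\rho\leq R$. Thus every $y_j$ is at most $R$, and at each time one of them is at least $\eta/J$. By~\eqref{eq:yj}, $|Z|\leq C\lambda^{-1/2}\leq\kappa$ on $[0,t^*]$ for large $\lambda$.

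Let $\pm$ be the sign of $\rho-\Psi$ at $t^*$, and consider times $t<t^*$ so close to $t^*$ that $\pm(\rho-\Psi)>3\eta/2$. If $z_{P_j}(t)\geq-\kappa$, then~\eqref{eq:claim} gives, for almost every such $t$,
\[
\pm y_j'=\pm D_j\big[g_{P_j}'-\rho-\lambda^{-1/2}(u_1+u_2)\big]y_j\leq-\frac{\lambda\eta}{4}\,y_j .
\]
If $z_{P_j}(t)<-\kappa$, then $y_j+|y_j'|\leq CD_je^{-\kappa D_j}$, which tends to $0$ as $\lambda\to\infty$. The clones of the first kind thus have total mass at least $\eta/2$, and
\[
\pm(\rho-\Psi)'\leq-\frac{\lambda\eta^2}{8}+1+\|\partial_t\Psi\|_\infty<0
\]
for large $\lambda$. This contradicts the definition of $t^*$. Hence $|\rho-\Psi|<2\eta$ and $|\rho-\Phi|<3\eta$.
\end{proof}

\section{The Approximation Procedure}\label{sec:proc}

\subsection{General Principle}

In this section $\beta=\beta_C$. We fix a target $\Phi$ and $0<\eta\leq\min(1,\min\Phi)$, and we set $R=\max\Phi+1$. We also fix an ordered system~\eqref{eq:clones} whose total population $\bar\rho$ satisfies $|\bar\rho-\Phi|\leq\eta/3$.

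It is convenient to treat the competition as a third control, since all the equations then become linear. An \emph{input} is a pair $(\sigma,u)$, where $\sigma:[0,T]\to[0,R]$ is measurable and $u\in\U$. The \emph{response} of the clones is
\[
\mathcal R[\sigma,u](t)=\sum_{j=1}^Jy_j(0)\exp\int_0^t\big(\gamma_j-d_j\sigma-\mu_ju_1-\nu_ju_2\big),
\]
so that $\bar\rho=\mathcal R[\bar\rho,u]$.

\begin{lemma}\label{lem:loop}
There is $\eta'>0$ with the following property. Let $u\in\U$, and let $\rho$ be continuous with $|\rho(0)-\bar\rho(0)|\leq\eta'$. Assume that $|\rho(t)-\mathcal R[\rho,u](t)|\leq\eta'$ for every $t$ such that $0\leq\rho\leq R$ on $[0,t]$. Then $|\rho-\Phi(\cdot,u)|\leq2\eta/3$ and $0<\rho<R$ on $[0,T]$.
\end{lemma}

\begin{proof}
There is $C_1$ such that $|\mathcal R[\sigma,u]-\mathcal R[\tilde\sigma,u]|(t)\leq C_1\int_0^t|\sigma-\tilde\sigma|$ for all inputs. Take $\eta'=\eta e^{-C_1T}/3$. As long as $0\leq\rho\leq R$, Gronwall's lemma gives $|\rho-\bar\rho|\leq\eta/3$, and therefore $|\rho-\Phi|\leq2\eta/3$. In particular, $\rho$ reaches neither $0$ nor $R$.
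\end{proof}

We say that a class of linear systems \emph{reproduces} $\mathcal R$ if it contains systems whose total mass is arbitrarily close to $\mathcal R[\sigma,u](t)$, uniformly in $t$ and in the input. We shall pass through three such classes. At each stage, the parameters of the previous stages are fixed before a new limit is taken. The following perturbation lemma will be used three times.

\begin{lemma}\label{lem:pert}
Let $n$ solve $\partial_tn=\beta\Delta n+Fn$ on $[0,1]$ with Neumann conditions, where $|F|\leq C_0$ and $n(0)\in H^1$. Let $t^*\leq T$, and let $q\in H^1(0,t^*;L^2)\cap L^2(0,t^*;H^1)$ satisfy $q(0)=n(0)$ and, for almost every $t$,
\[
\Big|\int_0^1\big(\omega\,q_tf+\beta q_xf_x-Fqf\big)\Big|\leq\varsigma\,\|q\|_{H^1}\|f\|_{H^1}\qquad\text{for all }f\in H^1,
\]
where $\omega=\omega(x)$ and $|\omega-1|\leq\varsigma$. If $\varsigma$ is small enough, then $\|q-n\|_{L^2}\leq C\varsigma$ on $[0,t^*]$. The threshold and $C$ depend only on $\beta$, $T$, $C_0$ and $\|n(0)\|_{H^1}$.
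\end{lemma}

\begin{proof}
The usual energy estimates bound $n$ in $H^1(0,T;L^2)\cap L^2(0,T;H^1)$. Testing both equations with $w=q-n$ gives
\[
\frac12\frac{d}{dt}\int\omega w^2+\beta\|w_x\|_{L^2}^2\leq C_0\|w\|_{L^2}^2+\varsigma\|n_t\|_{L^2}\|w\|_{L^2}+\varsigma\big(\|n\|_{H^1}+\|w\|_{H^1}\big)\|w\|_{H^1}.
\]
For small $\varsigma$, Young's inequality absorbs the terms in $w_x$ into the left-hand side, and Gronwall's lemma concludes.
\end{proof}

\subsection{From the Clones to a Diffusion Equation}

We first remove the dependence on time. A \emph{chain} is a system
\begin{equation}\label{eq:chain}
m_ip_i'=c_i(p_{i+1}-p_i)-c_{i-1}(p_i-p_{i-1})+m_iF_ip_i,\qquad 1\leq i\leq M,
\end{equation}
with $p_i(0)\geq0$ and $F_i=\hat\gamma_i-\hat d_i\sigma-\hat\mu_iu_1-\hat\nu_iu_2$. Here $c_0=c_M=0$, the other $c_i$ and all the $m_i,\hat d_i,\hat\mu_i,\hat\nu_i$ are positive constants, the $\hat\gamma_i$ are real constants, and $\hat d_i,\hat\mu_i$ are nonincreasing in $i$. Its total mass is $\sum_ip_i$.

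\begin{lemma}\label{lem:chain}
Chains reproduce $\mathcal R$.
\end{lemma}

\begin{proof}
Let $N$ be a large integer and $k=N/(2T)$. Number the pairs $(j,l)$, $1\leq j\leq J$, $0\leq l\leq N$, in lexicographic order by $i=1,\dots,M$. We give the site $(j,l)$ the four rates of clone $j$ at time $\min(l/k,T)$. Since the clones are ordered, $\hat d_i$ and $\hat\mu_i$ are nonincreasing. Put the initial mass $y_j(0)$ at the site $(j,0)$ and none at the other sites, and consider
\begin{equation}\label{eq:oneway}
p_i'=k(p_{i-1}-p_i)+F_ip_i,\qquad p_0=0.
\end{equation}

Let $\mathcal N$ be a Poisson process of rate $k$, and let $i_j$ be the index of $(j,0)$. By the Feynman--Kac formula,
\[
\sum_ip_i(t)=\sum_jy_j(0)\,\mathbb E\Big[\ind_{\{i_j+\mathcal N_t\leq M\}}\exp\int_0^tF_{i_j+\mathcal N_\tau}(\tau)\,d\tau\Big].
\]
The exponents are bounded independently of $N$ and of the input. The distance to $\mathcal R[\sigma,u](t)$ is therefore at most
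\[
C\,\mathbb P(\mathcal N_T>N)+C\sum_f\int_0^T\mathbb E\big|f\big(\min(\mathcal N_\tau/k,T)\big)-f(\tau)\big|\,d\tau,
\]
where $f$ runs over the rates of the clones. These are bounded and have finitely many discontinuities. The bound thus tends to $0$ as $N\to\infty$, by the law of large numbers and dominated convergence.

Now fix $N$. In~\eqref{eq:chain}, take $m_i=\vartheta^i$, take $c_i=k\vartheta^{i+1}$ for $1\leq i<M$, and replace $\hat\gamma_1$ by $\hat\gamma_1-k$. We obtain~\eqref{eq:oneway} with the additional terms $k\vartheta(p_{i+1}-p_i)$ for $i<M$. Their effect vanishes uniformly as $\vartheta\to0$.
\end{proof}

Next, each site becomes a narrow peak of the fitness landscape. On an interval $[0,x_*]$ with $x_*\leq 1$, consider
\begin{equation}\label{eq:lin1}
\partial_tn=\beta\Delta n+\big[A_0(x)-d(x)\sigma-\mu(x)u_1-\nu(x)u_2\big]n,\qquad n(0)=n^0,
\end{equation}
with a Neumann condition at $0$, and either a Neumann or a Dirichlet condition at $x_*$.

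\begin{lemma}\label{lem:wells}
For each $x_*$ and each of the two boundary conditions, $\mathcal R$ is reproduced by equations~\eqref{eq:lin1} with the following properties. The coefficients are smooth, $d$ and $\mu$ are positive with negative derivative, and $\nu$ is positive and constant near both endpoints. The initial datum is nonnegative, Lipschitz, and vanishes at $x_*$.
\end{lemma}

\begin{proof}
Fix a chain. For small $\varepsilon>0$, divide $[0,x_*]$ into consecutive intervals $W_1,B_1,\dots,W_M,B_M$, with $|W_i|=\varepsilon/m_i$ for all $i$ and $|B_i|=\beta\varepsilon/c_i$ for $i<M$. Define a smooth positive function $\psi$ by
\[
\psi=m_i/\varepsilon\ \text{ on }W_i,\qquad \psi=1\ \text{ on }B_i\ (i<M),\qquad \psi=\varepsilon\ \text{ on }B_M,
\]
except that each jump is smoothed monotonically in a layer of width $\varepsilon^2$ inside the adjacent interval $B_i$. Set
\[
d\pi=\varepsilon\psi^2dx,\qquad \|f\|^2=\int f^2\,d\pi,\qquad \mathcal E(f,g)=\beta\int f_xg_x\,d\pi .
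\]
A direct computation gives
\begin{equation}\label{eq:masses}
\int_{W_i}\psi\,dx=1,\qquad \pi(W_i)=m_i,\qquad \int_{B_i}\psi\,dx+\pi(B_i)=O(\varepsilon),
\end{equation}
\begin{equation}\label{eq:resist}
\int_{W_i}\frac{dx}{\beta\varepsilon\psi^2}=O(\varepsilon^2),\qquad \int_{B_i}\frac{dx}{\beta\varepsilon\psi^2}=\frac1{c_i}+O(\varepsilon)\quad(i<M).
\end{equation}

Let $\gamma,d,\mu,\nu$ be smooth functions which take the values $\hat\gamma_i,\hat d_i,\hat\mu_i,\hat\nu_i$ on $W_i$, are monotone on each $B_i$, and are constant on $W_M\cup B_M$. We set
\[
A_0=\gamma-\beta\psi''/\psi,\qquad F=\gamma-d\sigma-\mu u_1-\nu u_2.
\]
Then $F$ is bounded independently of $\varepsilon$. Since $\psi$ is constant near the endpoints, $n$ solves~\eqref{eq:lin1} exactly when $q=n/\psi$ satisfies
\begin{equation}\label{eq:weak}
\int(q_t-Fq)f\,d\pi+\mathcal E(q,f)=0
\end{equation}
for all $f\in H^1$. In the Dirichlet case, $q$ and $f$ are required to vanish at $x_*$.

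Define a continuous function $\tilde q(t,\cdot)$ as follows. It equals $p_i(t)$ on $W_i$. On $B_i$ with $i<M$, its flux $\beta\varepsilon\psi^2\tilde q_x$ is constant in $x$, and so equals $(c_i+O(\varepsilon))(p_{i+1}-p_i)$ by~\eqref{eq:resist}. On $B_M$ it is affine and vanishes at $x_*$. Both $\tilde q$ and $\tilde q_t$ are bounded independently of $\varepsilon$ and of the input. We take $n^0=\psi\,\tilde q(0,\cdot)$.

Let $f_i$ be the mean of $f$ on $W_i$, so that $|f_i|\leq C\|f\|$. By~\eqref{eq:resist} and the Cauchy--Schwarz inequality, $|f-f_i|\leq C\varepsilon\,\mathcal E(f,f)^{1/2}$ on $W_i$. Using also~\eqref{eq:masses}, we obtain
\begin{align*}
\int(\tilde q_t-F\tilde q)f\,d\pi&=\sum_im_i(p_i'-F_ip_i)f_i+O(\sqrt\varepsilon)\,\|f\|,\\
\mathcal E(\tilde q,f)&=\sum_{i<M}c_i(p_{i+1}-p_i)(f_{i+1}-f_i)+O(\sqrt\varepsilon)\big(\|f\|+\mathcal E(f,f)^{1/2}\big).
\end{align*}
The two sums cancel, by~\eqref{eq:chain} and summation by parts. Subtracting from~\eqref{eq:weak} and taking $f=q-\tilde q$, we find
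\[
\frac12\frac d{dt}\|f\|^2+\mathcal E(f,f)\leq C\|f\|^2+C\sqrt\varepsilon\big(\|f\|+\mathcal E(f,f)^{1/2}\big).
\]
Hence $\|q-\tilde q\|=O(\sqrt\varepsilon)$. By the maximum principle, $0\leq q\leq C$. It then follows from~\eqref{eq:masses} that
\[
\int_0^{x_*}n\,dx=\sum_i\int_{W_i}\psi q\,dx+O(\varepsilon)=\sum_ip_i+O(\sqrt\varepsilon).
\]

The functions $d$ and $\mu$ are positive and nonincreasing. Once $\varepsilon$ is fixed, we add to them a small positive multiple of $2-x$ and use~\eqref{eq:stab}.
\end{proof}

In the model, the sensitivity to the cytostatic drug is not a free coefficient, since the drug acts through the proliferation rate. Fast oscillations of that rate restore this freedom. Write $v=1/(1+\alpha u_2)$, and consider on $[0,1]$, with Neumann conditions,
\begin{equation}\label{eq:lin2}
\partial_tn=\beta\Delta n+\big[A(x)v-d(x)\sigma-\mu(x)u_1\big]n .
\end{equation}

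\begin{lemma}\label{lem:cyto}
The response $\mathcal R$ is reproduced by equations~\eqref{eq:lin2} with $A$ smooth, $d$ and $\mu$ as in Lemma~\ref{lem:wells}, a nonnegative Lipschitz initial datum, and $\alpha>0$ as small as we wish.
\end{lemma}

\begin{proof}
Fix an equation given by Lemma~\ref{lem:wells}, with $x_*=1$ and Neumann conditions. For $\alpha$ small with $\sin(1/\alpha)=0$, set
\[
\chi(x)=1+\sqrt{2\alpha\nu(x)/\beta}\,\cos(x/\alpha),\qquad A=A_0-\beta\chi''/\chi .
\]
Then $\chi'(0)=\chi'(1)=0$, $\chi=1+O(\sqrt\alpha)$, and
\[
\alpha\beta\chi'^2=\nu-\nu\cos(2x/\alpha)+O(\alpha).
\]
Consequently, the function
\[
G(x)=-\int_0^x(\nu+\alpha\beta\chi\chi'')=-\alpha\beta\chi\chi'(x)+\int_0^x(\alpha\beta\chi'^2-\nu)
\]
is $O(\sqrt\alpha)$ uniformly on $[0,1]$.

Let $n$ solve~\eqref{eq:lin2} with initial datum $\chi n^0$. Since $1-v=\alpha u_2v$, the function $q=n/\chi$ satisfies Neumann conditions and
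\[
\chi^2q_t=\beta(\chi^2q_x)_x+\chi^2(A_0v-d\sigma-\mu u_1)q-vu_2(\nu+G')q .
\]
An integration by parts gives $|\int G'qf|\leq C\|G\|_\infty\|q\|_{H^1}\|f\|_{H^1}$. As $v=1+O(\alpha)$, Lemma~\ref{lem:pert} applies with $\omega=\chi^2$, $\varsigma=O(\sqrt\alpha)$ and the potential of~\eqref{eq:lin1}. The total masses of the two equations thus differ by $O(\sqrt\alpha)$.
\end{proof}

\subsection{Back to $(\mathbf{OCP_1})$}

The function $A$ is neither positive nor decreasing. We add to it a large multiple of $d$, which the competition of the healthy cells will cancel.

\begin{proof}[Proof of Theorem~\ref{th:full}]
By Lemma~\ref{lem:cyto}, fix an equation~\eqref{eq:lin2} whose total mass is within $\eta'/2$ of $\mathcal R$, with $1/(1+\alpha u_2^{max})>\theta_H$. Let $n_C^0$ be its initial datum, and let $a=a_{CC}-a_{CH}a_{HC}/a_{HH}>0$. We set
\[
d_C=d/a,\qquad r_C=A+a_{CH}Kd_C,\qquad \mu_C=\mu,\qquad \alpha_C=\alpha .
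\]
The constant $K$ is chosen so large that $r_C>0$, that $r_C'<0$, and that $K_-=K/(1+\alpha u_2^{max})-R$ satisfies
\begin{equation}\label{eq:K}
K_->\theta_HK,\qquad \frac{K_-}{K_-+R}>\theta_{HC}.
\end{equation}
For the healthy cells, we provisionally take
\[
d_H=\Lambda,\qquad r_H=\Lambda a_{HH}K,\qquad \mu_H=0,\qquad \alpha_H=\alpha,\qquad n_H^0=K,
\]
where $\Lambda$ is a large constant. Then
\[
\rho_H'=\Lambda a_{HH}\Big(Kv-\rho_H-\frac{a_{HC}}{a_{HH}}\rho_C\Big)\rho_H .
\]

Let $[0,t^*]$ be an interval on which $\rho_C\leq R$. By comparison, $K_-\leq\rho_H\leq K$ on this interval. Hence
\[
E(t)=\frac{a_{CH}}{a\,a_{HH}\Lambda}\log\frac{\rho_H(t)}K
\]
satisfies $E(0)=0$ and $|E|\leq C/\Lambda$. Moreover, the equation for $\rho_H$ gives the identity
\[
r_Cv-d_CI_C=Av-d\rho_C+dE' .
\]
Set $q=e^{-d(x)E(t)}n_C$. Testing the equation for $n_C$ with $e^{-dE}f$, we get
\[
\int q_tf+\beta\int(q_x+d'Eq)(f_x-d'Ef)=\int(Av-d\rho_C-\mu u_1)qf .
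\]
By Lemma~\ref{lem:pert}, $q$ is within $C/\Lambda$ in $L^2$ of the solution of~\eqref{eq:lin2} with $\sigma=\rho_C\ind_{[0,t^*]}$. The constant does not depend on $u$ or $t^*$. For large $\Lambda$, we thus have $|\rho_C-\mathcal R[\rho_C,u]|\leq\eta'$ on $[0,t^*]$.

Lemma~\ref{lem:loop} now gives $|\rho_C-\Phi|\leq2\eta/3$ and $\rho_C<R$ on $[0,T]$. By~\eqref{eq:K}, both state constraints hold with a margin independent of $(t,u)$.

Finally, multiply $r_H$ and $d_H$ by $1-\varsigma x$, take $\mu_H=\varsigma(2-x)$ and $\alpha_H=(1-\varsigma)\alpha$, and replace $n_C^0$ by a smooth positive function within $\varsigma$ of it. The data are now monotone. For small $\varsigma>0$, the conclusions persist by~\eqref{eq:stab}.
\end{proof}

\subsection{The Case of One Population}

Without healthy cells, the large competition term is supplied by an almost quiescent population of highly resistant cancer cells.

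\begin{proof}[Proof of Theorem~\ref{th:one}]
We first take $u_2=0$. Apply Lemma~\ref{lem:wells} on $[0,\frac13]$, with the Dirichlet condition and the accuracy $\eta'/3$. Let $\bar n$ be the corresponding solution, extended by zero. Its restriction to $[0,\frac13]$ is bounded in $L^2(0,T;H^2)$, uniformly in the input. Extend $d$ and $\mu$ to smooth nonincreasing functions on $[0,1]$, positive on $[0,\frac23)$ and zero on $[\frac23,1]$, with $\mu\leq Cd$.

\medskip\noindent
\textit{Step 1: the quiescent population.}
Let $\Gamma_K>0$ be the first eigenvalue of $-\beta\Delta+Kd$ on $(\frac13,1)$, with a Dirichlet condition at $\frac13$ and a Neumann condition at $1$. Let $\varphi_K\geq0$ be the eigenfunction of unit $L^2$ norm. We have $\Gamma_K\leq\Gamma$, where $\Gamma$ is the first Dirichlet--Neumann eigenvalue of $-\beta\Delta$ on $(\frac23,1)$.

As $K\to\infty$, the $\varphi_K$ are bounded in $H^1$. Each of their limit points has unit $L^2$ norm and vanishes on $[\frac13,\frac23]$. Hence $\int\varphi_K$ stays away from $0$, and $\liminf\beta\int\varphi_K'^2\geq\Gamma$, which forces $K\int d\varphi_K^2\to0$. The function $\varphi=K\varphi_K/\int\varphi_K$, extended by zero, thus satisfies
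\begin{equation}\label{eq:bulk}
\int_0^1\varphi\,dx=K,\qquad \frac1K\int_0^1d\,\varphi^2\,dx\to0,\qquad \varphi'(\tfrac13+)\to0 .
\end{equation}
For the last limit, note that $\varphi''\geq cK\varphi$ on $[\frac13,\frac12]$ for some $c>0$ and all large $K$. On this interval we therefore have $\varphi(x)\geq\varphi'(\frac13+)\sinh\big(\sqrt{cK}(x-\frac13)\big)/\sqrt{cK}$, and it remains to integrate.

\medskip\noindent
\textit{Step 2: decoupling.}
Set $r=A_0+Kd$ on $[0,\frac13]$ and $r=\Gamma_K$ on $(\frac13,1]$. For large $K$, this function is positive and nonincreasing. Let $n$ solve
\begin{equation}\label{eq:lin3}
\partial_tn=\beta\Delta n+\big[r-d\,(K+\sigma)-\mu u_1\big]n,\qquad n(0)=\bar n(0)+\varphi,
\end{equation}
on $[0,1]$ with Neumann conditions. Define
\[
Q(f,g)=\beta\int_0^1f_xg_x+K\int_{1/3}^1d\,fg,\qquad V=A_0\ind_{[0,1/3]}+\Gamma_K\ind_{(1/3,1]}-d\sigma-\mu u_1 .
\]
The potential $V$ is bounded independently of $K$. The difference $w=n-\bar n-\varphi$ vanishes at $t=0$ and satisfies, for all $f\in H^1(0,1)$,
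\begin{align*}
\int w_tf+Q(w,f)=\int Vwf&+\beta\big(\varphi'(\tfrac13+)-\bar n_x(t,\tfrac13-)\big)f(\tfrac13)\\
&-\int(d\sigma+\mu u_1)\varphi f .
\end{align*}
By~\eqref{eq:bulk} and the Cauchy--Schwarz inequality, the last integral is $o(1)\,Q(f,f)^{1/2}$. The trace inequality on $[\frac13,\frac12]$ gives
\[
f(\tfrac13)^2\leq C\|f\|_{L^2(1/3,1/2)}\|f\|_{H^1(1/3,1/2)}\leq CK^{-1/2}Q(f,f),
\]
and $\bar n_x(\cdot,\frac13-)$ is bounded in $L^2(0,T)$. Taking $f=w$ and applying Gronwall's lemma, we find that $\sup_t\|w\|_{L^2}\to0$ as $K\to\infty$, uniformly in the input.

\medskip\noindent
\textit{Step 3: conclusion.}
Fix $K$ so that $\int n-K$ is within $2\eta'/3$ of $\mathcal R$. Replace $r$ by a smooth positive function $r_C$, with negative derivative, which is close to $r$ in $L^1$. Since $|\int(r-r_C)qf|\leq C\|r-r_C\|_{L^1}\|q\|_{H^1}\|f\|_{H^1}$, Lemma~\ref{lem:pert} allows us to keep the error below $\eta'$.

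Equation~\eqref{eq:one}, with the rates $r_C,d,\mu$ and $\alpha_C=0$, is this linear equation with $\sigma=\rho_C-K$. Lemma~\ref{lem:loop}, applied to $\rho_C-K$, gives $|\rho_C-K-\Phi|\leq2\eta/3$. This holds for every $u_2$, since neither $\rho_C$ nor $\Phi$ depends on it. By~\eqref{eq:stab}, a last small perturbation of $d$, $\mu$, $\alpha_C$ and the initial datum makes the data monotone and keeps the error below $\eta$.
\end{proof}

\section{Consequences for Optimal Chemotherapy}\label{sec:cons}

In this section, the parameters are fixed as in Theorem~\ref{th:full}. For the data that we produce, every schedule satisfies the state constraints.

\paragraph{Any schedule is close to the optimum for some data.}
The structure of the optimal schedules is tested in~\cite{OP} by varying $\lambda_0$ in~\eqref{eq:cost}. Any other structure can pass the same test.

\begin{corollary}\label{cor:any}
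Let $u^\sharp\in\U$ and $\delta>0$. There are monotone data for~\eqref{eq:full} such that, for every $\lambda_0\in[0,1]$, each schedule $u$ whose cost~\eqref{eq:cost} is at most that of $u^\sharp$ satisfies $\dist(u,u^\sharp)<\delta$. This applies in particular to every optimal schedule. For~\eqref{eq:one}, the same holds with the conclusion $\max|U_1-U_1^\sharp|<\delta$.
\end{corollary}

\begin{proof}
Let $D(t,u)=\max_{\tau\leq t}|U(\tau)-U^\sharp(\tau)|$, and apply Theorem~\ref{th:full} to $\Phi=1+D$. If $u$ costs no more than $u^\sharp$, then
\[
\lambda_0\int_0^TD\,dt+(1-\lambda_0)D(T,u)\leq2(T+1)\eta .
\]
The function $D(\cdot,u)$ vanishes at $0$ and is Lipschitz with constant $C=u_1^{max}+u_2^{max}$, so $\int_0^TD\,dt\geq D(T,u)^2/(2C)$. Hence $\dist(u,u^\sharp)=D(T,u)<\delta$ for small $\eta$, uniformly in $\lambda_0$. For~\eqref{eq:one}, use $U_1$ in place of $U$, and Theorem~\ref{th:one}.
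\end{proof}

\begin{remark}
Suppose that $u_1^\sharp$ takes only the values $0$ and $u_1^{max}$, and switches $q$ times. Then $u_1-u_1^\sharp$ has a constant sign between switches, and
\[
\|u_1-u_1^\sharp\|_{L^1}\leq2(q+1)\max|U_1-U_1^\sharp|.
\]
Adding the Laplacian to $(\mathbf{OCP_0})$ can therefore replace the single switch of~\eqref{eq:oneswitch} by any prescribed sequence of cytotoxic cycles, up to a small error in $L^1$.
\end{remark}

\paragraph{The starting point of a continuation can be a trap.}
We next prescribe the cost on a given family of schedules, and around the optimum.

\begin{corollary}\label{cor:trap}
Let $\mathcal V\subset\U$ be closed and nonempty, let $u^\sharp\in\U\setminus\mathcal V$, and let $0<\eta<\frac12$. There are monotone data for~\eqref{eq:full} such that $|\rho_C(0)-1|<\eta$ and:
\begin{itemize}
\item[(i)] $\rho_C(T;u^\sharp)<\eta$, whereas $|\rho_C(T;u)-1|<\eta$ for all $u\in\mathcal V$;
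\item[(ii)] every continuous path in $\U$ from $\mathcal V$ to a schedule with $\rho_C(T)\leq\frac12$ contains a schedule with $\rho_C(T)>1/\eta$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\delta=\dist(u^\sharp,\mathcal V)>0$. Let $h$ be the continuous function which is affine on $[0,\delta/2]$ and on $[\delta/2,\delta]$, with $h(0)=\eta/2$, $h(\delta/2)=2/\eta$ and $h=1$ on $[\delta,\infty)$. Apply Theorem~\ref{th:full}, with accuracy $\eta/2$, to the target~\eqref{eq:terminal} with $\mathcal J(u)=h(\dist(u,u^\sharp))$. This gives the estimate on $\rho_C(0)$ and~(i). A schedule with $\rho_C(T)\leq\frac12$ is at distance less than $\delta/2$ from $u^\sharp$. A path as in~(ii) thus contains a schedule at distance exactly $\delta/2$.
\end{proof}

The set $\mathcal V$ may contain all the schedules~\eqref{eq:oneswitch}, together with all the schedules which obey given smaller dose bounds. These are the starting points of the first and of the last continuation step in the first test case of~\cite{OP}. No continuous descent for $(\mathbf{OCP_1})$ issued from them then approaches the optimal value. The corollary does not cover solvers which take large steps, or whose iterates do not satisfy the state equation.

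\paragraph{Tested schedules do not predict untested ones.}
Let $\rho_C^{ref}(t;u)$ be the tumor size given by~\eqref{eq:full} for some nonnegative continuous reference data with $n_C^0\not\equiv0$, for instance those of~\cite{OP}.

\begin{corollary}\label{cor:twin}
Let $\mathcal V\subset\U$ be compact in $L^1$, let $u^\sharp\in\U\setminus\mathcal V$, and let $c,\eta>0$. There are monotone data for~\eqref{eq:full} such that
\[
|\rho_C-\rho_C^{ref}|<\eta\ \text{ on }[0,T]\times\mathcal V,\qquad |\rho_C(T;u^\sharp)-c|<\eta .
\]
\end{corollary}

\begin{proof}
The set $\mathcal V'=\{(t,u\ind_{[0,t]}):t\in[0,T],\,u\in\mathcal V\}$ is compact in $[0,T]\times L^1$. The strong and weak-$*$ topologies thus coincide on it, and $\rho_C^{ref}$ is continuous and positive there. Moreover, $(T,u^\sharp)\notin\mathcal V'$. By Tietze's theorem, there is a positive continuous function $\Theta$ on $[0,T]\times\U$ which equals $\rho_C^{ref}$ on $\mathcal V'$ and $c$ at $(T,u^\sharp)$. Apply Theorem~\ref{th:full} to $\Phi(t,u)=\Theta(t,u\ind_{[0,t]})$.
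\end{proof}

For example, $\mathcal V$ may consist of all schedules whose total variation is at most a given number. A tumor can thus behave almost like that of~\cite{OP} under every constant or two-phase treatment, and nearly vanish under a prescribed schedule with more cycles.

\section{Perspectives}\label{sec:persp}

Our construction uses one clone for each set of units of the network, and the death rates of successive clones differ by a large factor. It is natural to ask how complex the response can be for a given value of $d_C(0)/d_C(1)$, or under given bounds on the derivatives of the rates.

In Theorem~\ref{th:full}, the healthy tissue and the sensitivities $\alpha_H,\alpha_C$ belong to the data that we choose. We do not know whether the theorem remains true when they are prescribed, nor which responses to the cytostatic drug are possible for the tumor alone.

Finally, the form of the mutation operator plays no role in Section~\ref{sec:simple}. For the integral kernels, fractional Laplacians and drift terms proposed in~\cite{OP}, the question is whether they too can reproduce the response of an ordered system of clones.

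\section{Conclusions}\label{sec:concl}

Without epimutations, the state of the model is determined by a few cumulative quantities, and this restricts the response of the tumor for all data. With any positive epimutation rate, the tumor can record the timing of the doses, and competition can act on that record. We have shown that this suffices for the full model to approximate every positive, causal and weakly continuous response, with suitably chosen positive and decreasing rates. A theorem asserting that it is best to wait and then strike must therefore rest on further assumptions, beyond the signs and the monotonicity of the rates.

\end{document}
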